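# Optimality of Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-dominated model there is no likelihood from which to derive a posterior contraction rate (PCR). Camerlenghi, Dolera, Favaro and Mainini (2022) proposed to use instead the continuity of the posterior in the data. They assume covering numbers of order $\delta^{-d}$, a posterior that is Lipschitz in the empirical measure with constant of order $n^s$, and an error of order $Nn^{-\alpha}$ for data grouped into $N$ cells. The resulting $p$-Wasserstein PCR is $n^{-(\alpha-ds)/(d+p)}$. We prove that this rate cannot be improved, for any $p\ge1$, $d>0$, $0<\alpha\le 1/2$ and $0\le s<\alpha/d$. Our sample space is a Cantor set with one isolated point added and with its standard partitions. For $p=1$ and integer $d$, a cube can replace the Cantor set. For every true distribution with porous support in the Cantor set or cube, we construct a fully supported prior, equivalent to a Dirichlet process, that satisfies the assumptions uniformly over the data and contracts at exactly this rate. Two further examples show that the Bernoulli posteriors of single cells, evaluated under the true distribution, do not control the PCR, and that Lipschitz predictive distributions, with any constant larger than one, do not make the posterior Lipschitz.

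## 1 Introduction

A posterior contraction rate (PCR) measures how quickly the posterior gathers around the distribution that generates the data. The general theory of PCRs rests on likelihood ratios (Ghosal et al., 2000; Ghosal and van der Vaart, 2017). These are unavailable when a discrete prior, such as the Dirichlet process (Ferguson, 1973), is placed directly on the sampling distribution. Even mixtures of Dirichlet processes can be inconsistent (Freedman and Diaconis, 1983). Camerlenghi et al. (2022), henceforth CDFM, developed for this setting an approach first presented in Dolera et al. (2020). They assume that the posterior is Lipschitz in the empirical measure, in the sense of Dolera and Mainini (2023), and compare it with the posterior given grouped data. Their explicit PCR is $n^{-(\alpha-ds)/(d+p)}$, and they note that it may not be sharp.

There is good reason to expect a better rate. The posterior variances of the Dirichlet process obey the same bound as the variances of an empirical measure, which leads to much faster rates; see Passeggeri et al. (2026). Sharper Wasserstein PCRs are also known in dominated models (Chae et al., 2021; Dolera et al., 2024, 2026). The lower bounds of Castillo (2008) concern Gaussian priors, and those of Cvetković and Lie (2025) concern the stability of posteriors. We know of no lower bound for PCRs under the assumptions of CDFM.

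In this paper we show that the rate of CDFM is the best that their assumptions allow, for every $p$ and $d$, every $\alpha\le1/2$ and every $s<\alpha/d$. The sample space is a Cantor set, or a cube if $p=1$, together with an isolated point. Given a true distribution with porous support, we construct one prior that attains the rate along the whole sequence of sample sizes, with no logarithmic loss. The prior is a tilted Dirichlet process that avoids the true distribution. Given exact data, the posterior complies by placing spurious mass on the isolated point. Given grouped data, it can comply almost for free by moving mass inside the cells, so that the grouped posterior looks regular. We also show that two statements of CDFM need to be qualified: the reduction to Bernoulli models in their Theorem 3.1, and the equivalence between Lipschitz predictive and Lipschitz posterior distributions in their Proposition 3.1.

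The form of our prior is inspired by the inverse moment priors of Johnson and Rossell (2010). The main difficulty is to prove the Lipschitz bound for all samples, since the tilt remains as strong as the data at every sample size. For this we apply the comparison method of Dobrushin (1970) to tilted Pólya urns. The underlying dynamics is that of Fleming–Viot processes with selection, whose reversible laws are tilted Dirichlet processes (Ethier and Kurtz, 1994).

Section 2 recalls the assumptions and the upper bound. Section 3 contains the lower bound, its proof and the two further counterexamples. Section 4 treats two particular priors, and Section 5 lists what remains open. The appendices contain three lemmas and the proofs of the counterexamples.

## 2 Wasserstein PCRs under a continuity assumption

Let $(\mathbb X,\mathrm d)$ be a compact metric space of diameter at most one. We write $W_p$ for the $p$-Wasserstein distance on $\mathcal P(\mathbb X)$, and $\mathcal W_p$ for the $p$-Wasserstein distance built on $(\mathcal P(\mathbb X),W_p)$. The random probability measure $P$ has prior $\pi$, and the observations are i.i.d. from $P$ given $P$. Their joint law is $\mu_n$. For a sample $x\in\mathbb X^n$, let $\mathfrak e_x$ be the empirical measure and $\pi_n(\cdot|x)$ a version of the posterior. We write $Pf=\int f\,dP$, and $\mathcal D_a$ for the Dirichlet process with parameter measure $a$.

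Let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d. from $P_0$, with expectation $\mathsf E_0$, and suppose that $P_0^{\otimes n}\ll\mu_n$. A sequence $r_n$ is a PCR at $P_0$ if $\pi_n(W_p(P,P_0)\ge t_nr_n|\xi)\to0$ in probability whenever $t_n\to\infty$. By Markov's inequality, one such sequence is
$$\epsilon_n=\mathsf E_0\,\mathcal W_p(\pi_n(\cdot|\xi),\delta_{P_0}).$$
The continuity assumption of CDFM is
$$\mathcal W_p(\pi_n(\cdot|x),\pi_n(\cdot|y))\le L_n\,W_p(\mathfrak e_x,\mathfrak e_y)\qquad\text{for all }x,y\in\mathbb X^n. \tag{1}$$

For each $\delta\in(0,1)$, let $N_\delta$ be the $\delta$-covering number, and fix a partition $\{A_j\}$ into $N_\delta$ cells of diameter at most $2\delta$. Let $\nu=(\nu_j)$ be the cell counts of the sample. CDFM measure the error for grouped data through the Bernoulli model of each cell:
$$M_n(\delta)=\sum_j\mathsf E_0\Big|\mathsf E[P(A_j)|\nu_j]-\frac{\nu_j}n\Big|,\qquad V_n(\delta)=\sum_j\mathsf E_0\sqrt{\mathrm{Var}[P(A_j)|\nu_j]}.$$
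Their argument actually involves the posterior given all the counts. We therefore also consider
$$D_n(\delta)=\max_\nu\ \mathsf E\Big[\sum_j\Big|P(A_j)-\frac{\nu_j}n\Big|\ \Big|\ \nu\Big],$$
where the maximum is over the counts of positive prior probability. The assumptions of their Corollary 3.1 are i)–iii) below, and iii′) is the joint counterpart of iii).

- i) $N_\delta\asymp\delta^{-d}$.
- ii) Condition (1) holds with $L_n\asymp n^s$.
- iii) $M_n(\delta)+V_n(\delta)\le CN_\delta n^{-\alpha}$ for all $n$ and $\delta$.
- iii′) $D_n(\delta)\le CN_\delta n^{-\alpha}$ for all $n$ and $\delta$.

Throughout, $0<\alpha\le1/2$, $0\le s<\alpha/d$, and
$$\rho=\frac{\alpha-ds}{d+p},\qquad \delta_n=n^{-\rho-s},\qquad\text{so that}\qquad n^s\delta_n=n^{-\rho},\quad \delta_n^{-d}n^{-\alpha}=n^{-p\rho}. \tag{2}$$
Larger values of $\alpha$ are impossible in iii′), and in iii) if $C$ depends only on the prior, as soon as $0<P(A_j)<1$ with positive prior probability for some cell. Indeed, averaging over the prior gives $\mathsf E|P(A_j)-\nu_j/n|\asymp n^{-1/2}$.

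The following is the upper bound of CDFM, stated with iii′). We recall their argument.

**Lemma 1.** *Under i), ii) and iii′), $\epsilon_n\le Cn^{-\rho}$.*

*Proof.* The posterior given $\nu$ is a mixture of the measures $\pi_n(\cdot|y)$ over samples $y$ with counts $\nu$. By (1) and the convexity of $\mathcal W_p^p$, it lies within $2L_n\delta$ of $\pi_n(\cdot|\xi)$. Moreover, $W_p(P,\mathfrak e_\xi)\le2\delta+(\sum_j|P(A_j)-\nu_j/n|)^{1/p}$ for every $P$, including $P_0$. Hence
$$\epsilon_n\le2(L_n+2)\delta+D_n(\delta)^{1/p}+(N_\delta/n)^{1/(2p)}.$$
Take $\delta=\delta_n$ and use (2). $\square$

### 2.1 The sample spaces

We take $\mathbb X=\mathbb Y\cup\{b\}$, where the point $b$ is at distance one from every point of $\mathbb Y$. One may think of $b$ as a missing value. The space $\mathbb Y$, a reference measure $H$ and the partitions are chosen in one of two ways.

- **Cantor set** (any $p\ge1$ and $d>0$). Here $\mathbb Y=\{0,1\}^{\mathbb N}$ and $\mathrm d(y,y')=2^{-l/d}$, where $l$ is the length of the common prefix. The measure $H$ is fair coin tossing, and the cells are the closed balls of radius $\delta$.
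- **Cube** ($p=1$ and $d\in\mathbb N$). Here $\mathbb Y=[0,1]^d$ with the maximum norm, $H$ is Lebesgue measure, and the cells form the regular grid of $\lceil1/(2\delta)\rceil^d$ cubes.

In both cases $\{b\}$ is one further cell, assumption i) holds, and $\mathrm d^p$ is a metric.

We call a nonempty closed set $K\subset\mathbb Y$ *porous* if there is $c_0>0$ such that, for every $\delta\in(0,1)$ and every cell $A\subset\mathbb Y$ at scale $\delta$,
$$H(\{y\in A:\ \mathrm d(y,K)\ge c_0\delta\})\ge c_0\delta^d. \tag{3}$$
Finite sets and faces of the cube are porous. So is the set of binary sequences with no run of $r$ ones, whose dimension tends to $d$ as $r$ grows.

## 3 Main results

**Theorem 1.** *Let $\mathbb X$ be as in Section 2.1, and let $0<\alpha\le1/2$ and $0\le s<\alpha/d$. Let $P_0$ be a probability measure whose support $K\subset\mathbb Y$ is porous. There is a prior $\pi$, with a bounded and almost surely positive density with respect to $\mathcal D_a$, where $a=\delta_b+H+P_0$, that has the following properties.*

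*(a) A version of the posterior satisfies (1) with $L_n=Cn^s$ for all $n$.*

*(b) Both iii) and iii′) hold. The constant in iii) is the same whichever distribution generates the data.*

*(c) As $n\to\infty$,*
$$\sup_{x\in K^n}\pi_n\Big(W_p(P,P_0)\le\tfrac1{16}\,n^{-(\alpha-ds)/(d+p)}\ \Big|\ x\Big)\to0.$$

*Consequently $\epsilon_n\asymp n^{-\rho}$, and a sequence $r_n$ is a PCR at $P_0$ if and only if $\liminf_n n^\rho r_n>0$.*

Being equivalent to $\mathcal D_a$, the prior has full support, and the model is non-dominated. Also $P_0^{\otimes n}\ll a^{\otimes n}\ll\mu_n$, so the PCR does not depend on the version of the posterior. CDFM ask that the cell boundaries be $\mu_1$-null. This always holds on the Cantor set, and it holds on the cube if, for instance, $P_0$ is carried by the vertices or is uniform on a face.

### 3.1 Proof of Theorem 1

The last assertion follows from (a), (b), (c) and Lemma 1. We first define the prior, and then prove (a), (c) and (b) in this order.

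**The prior.** Put
$$\kappa=\frac1{p\rho}-1,\qquad\sigma=\frac s\rho,\qquad\beta=\frac p{1+\sigma},\qquad\eta_n=n^{-p\rho}=n^{-1/(\kappa+1)}.$$
Since $p\rho<\alpha\le1/2$, we have $\kappa>1$. Let $c\in(0,1]$ be a constant, to be fixed below. For $y\in\mathbb Y$ and $t>0$, set
$$f(y)=c\,\mathrm d(y,K)^\beta,\qquad f_t(y)=c\,\big(\mathrm d(y,K)^\beta-t\big)_+.$$
Write $P=\theta\delta_b+(1-\theta)Q$ with $Q\in\mathcal P(\mathbb Y)$, and let $S=\theta+Qf$. For $r>0$ define
$$I_r(\theta,Q)=\int_0^\infty t^{-r-1}e^{-(\theta+Qf_t)/t}\,dt,\qquad\Phi(\theta,Q)=\int_\theta^\infty I_\kappa(w,Q)\,\frac{dw}w.$$
The prior is
$$\pi(dP)\propto e^{-\Phi(\theta,Q)}\,\mathcal D_a(dP). \tag{4}$$
Since $f-t\le f_t\le f$ and $\partial_\theta I_r=-I_{r+1}$,
$$\Gamma(r)S^{-r}\le I_r\le e\,\Gamma(r)S^{-r},\qquad\int_\theta^\infty I_{r+1}(w,Q)\frac{dw}w\le\frac{I_r}\theta. \tag{5}$$
It follows that
$$C^{-1}S^{-\kappa}\le\Phi\le CS^{1-\kappa}/\theta\le C\theta^{-\kappa}. \tag{6}$$

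Our version of the posterior is proportional to $e^{-\Phi}\mathcal D_{a+\sum_i\delta_{x_i}}$. Let $k$ be the number of observations equal to $b$. Let $a_x$ be the restriction of $a+\sum_i\delta_{x_i}$ to $\mathbb Y$, and let $m=a_x(\mathbb Y)\ge2$. Under the posterior, the density of $\theta$ given $Q$ and the law of $Q$ are
$$\lambda_Q(\theta)=e^{F(Q)}\theta^k(1-\theta)^{m-1}e^{-\Phi(\theta,Q)},\qquad\chi(dQ)\propto e^{-F(Q)}\mathcal D_{a_x}(dQ), \tag{7}$$
where $F(Q)$ normalizes $\lambda_Q$. The symbols $\mathsf E_Q$, $\mathrm{Var}_Q$ and $\mathrm{Cov}_Q$ refer to $\theta\sim\lambda_Q$.

**Proof of (a).** Fix $n$, put $\ell=n^{ps}=n^{\sigma/(\kappa+1)}$, and consider the metric $\mathrm d_n=\min\{1,\ell\,\mathrm d^p\}$. In this proof, $\mathrm{Lip}$ refers to $\mathrm d_n$. For a signed measure $\zeta$ of mass zero, let $\|\zeta\|=\sup\{\zeta\psi:\mathrm{Lip}\,\psi\le1\}$. Let $\mathbf W$ be the 1-Wasserstein distance built on $\|\cdot\|$.

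All samples below have size $n-1$ or $n$, so that $m\le3n$ and $k+1+m\ge n$. The constants $C$ do not depend on $n$, the sample, $Q$ or $c$.

The function $\mathrm d(\cdot,K)^p$ is 1-Lipschitz for $\mathrm d^p$. The derivative of $u\mapsto(u^{1/(1+\sigma)}-t)_+$ is at most $t^{-\sigma}$. Hence $|f_t(y)-f_t(y')|\le c\min\{1,t^{-\sigma}\mathrm d(y,y')^p\}$, and
$$\mathrm{Lip}\,f_t\le c\,(1+t^{-\sigma}/\ell). \tag{8}$$
Put $J_r=I_r+I_{r+\sigma}/\ell$ and $U=S^{-\kappa}(1+S^{-\sigma}/\ell)^2/\theta$. By (5) and $\theta\le S$, each of
$$I_\kappa,\qquad J_{\kappa+1},\qquad J_\kappa/\theta,\qquad SJ_{\kappa+1}/\theta,\qquad SJ_{\kappa+1}^2/I_\kappa$$
is at most $CU$. By (A2) of Lemma A.1 and $m\le3n$,
$$\mathsf E_QU\le Cm. \tag{9}$$

*Step 1: the derivatives of $F$.* A dot denotes the derivative with respect to $Q$ along a segment of $\mathcal P(\mathbb Y)$ with direction $\zeta$. We have $\dot\Phi=-\zeta G$, where
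$$G(y)=\int_\theta^\infty\!\!\int_0^\infty t^{-\kappa-2}f_t(y)\,e^{-(w+Qf_t)/t}\,dt\,\frac{dw}w.$$
From (5), (8) and $0\le f_t\le f$ we obtain
$$\mathrm{Lip}\,G\le\frac{cJ_\kappa}\theta,\qquad|\dot G(y)|\le c\|\zeta\|f(y)\frac{J_{\kappa+1}}\theta,$$
$$|\partial_\theta G(y)|\le f(y)\frac{I_{\kappa+1}}\theta,\qquad|\partial_\theta(\zeta G)|\le c\|\zeta\|\frac{J_{\kappa+1}}\theta. \tag{10}$$
By (5), we also have $G\le C\Phi/S$ and $|\dot G|\le C\Phi/S^2$. Thus (6) shows that $e^{-\Phi}(G+G^2+|\dot G|)$ is bounded, and we may differentiate twice under the integral that defines $F$. This gives $\dot F=\zeta F'_Q$, with $F'_Q(y)$ jointly continuous in $(Q,y)$, and
$$F'_Q(y)=-\mathsf E_QG(y),\qquad\dot F'_Q(y)=-\mathsf E_Q\dot G(y)-\mathrm{Cov}_Q(G(y),\zeta G).$$
By (A4) and (10), the last covariance is at most $c\|\zeta\|f(y)\mathsf E_Q[J_{\kappa+1}^2/I_\kappa]$ in absolute value. Using $Qf\le S$ and (9), we conclude that
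$$\mathrm{Lip}\,F'_Q\le C_1cm,\qquad Q|\dot F'_Q|\le C_1cm\|\zeta\|. \tag{11}$$
We now fix $c=\min\{1,1/(6C_1)\}$.

*Step 2: the law of $Q$.* Define the signed measures
$$B(Q)=-(F'_Q-QF'_Q)\,Q,\qquad T(Q)=a_x-mQ+B(Q).$$
If $\mathrm{Lip}\,\psi\le1$, then $|\psi-Q\psi|\le1$ and
$$-\dot B(Q)\psi=\zeta\big[(F'_Q-QF'_Q)(\psi-Q\psi)\big]+Q\big[\dot F'_Q\,(\psi-Q\psi)\big].$$
The first integrand has Lipschitz constant at most $2\,\mathrm{Lip}\,F'_Q$. By (11), the map $B$ is therefore $m/2$-Lipschitz for $\|\cdot\|$.

Let tildes refer to a second sample $\tilde x$. Lemma A.2 gives
$$\mathbf W(\chi,\tilde\chi)\le\frac2m\sup_Q\|T(Q)-\tilde T(Q)\|. \tag{12}$$

*Step 3: the law of $P$.* Let $w$ be a 1-Lipschitz function on $[0,1]$. The derivative of $\mathsf E_Qw$ in the direction $\zeta$ is $\mathrm{Cov}_Q(w,\zeta G)$. By (A5), (10) and (9), this is at most $Cm\|\zeta\|/n$. Hence
$$W_1(\lambda_Q,\lambda_{\tilde Q})\le C\,\frac mn\,\|Q-\tilde Q\|.$$
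Moreover, $\mathsf E_Q(1-\theta)\le m/n$ by (A3), and $\|P-\tilde P\|\le|\theta-\tilde\theta|+(1-\theta)\|Q-\tilde Q\|$.

Couple $Q$ and $\tilde Q$ optimally, and then couple $\theta$ and $\tilde\theta$ by their conditional quantiles. With $\pi(\cdot|x)$ denoting the posterior given $x$, (12) yields
$$\mathbf W(\pi(\cdot|x),\pi(\cdot|\tilde x))\le\frac Cn\sup_Q\|T(Q)-\tilde T(Q)\|+\sup_QW_1(\lambda_Q,\tilde\lambda_Q). \tag{13}$$

*Step 4: changing one observation.* If one observation moves from $y\in\mathbb Y$ to $y'\in\mathbb Y$, then $k$, $m$, $F$ and $\lambda_Q$ do not change. So (13) is at most $C\,\mathrm d_n(y,y')/n$.

Next, let $x$ have size $n-1$, and let $\tilde x$ contain one more observation. Then $\tilde\lambda_Q=\omega\lambda_Q/\mathsf E_Q\omega$, where $\omega=\theta$ if the new observation is $b$, and $\omega=1-\theta$ otherwise. By (A5),
$$W_1(\lambda_Q,\tilde\lambda_Q)\le\frac{\mathsf E_Q[\theta(1-\theta)]}{n\,\mathsf E_Q\omega}\le\frac1n.$$
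Also $\tilde F'_Q-F'_Q=-\mathrm{Cov}_Q(G,\omega)/\mathsf E_Q\omega$. By (A5), (10) and $Qf\,I_{\kappa+1}\le CI_\kappa$,
$$\|B(Q)-\tilde B(Q)\|\le Q|\tilde F'_Q-F'_Q|\le\frac{C\,\mathsf E_Q[(1-\theta)I_\kappa]}{(k+1+m)\,\mathsf E_Q\omega}.$$
If $\omega=\theta$, the right-hand side is bounded by (A3). If $\omega=1-\theta$, it equals $C\,\tilde{\mathsf E}_QI_\kappa/(k+1+m)$, which is bounded by (9). Finally, $a_x-mQ$ changes by zero or by some $\delta_y-Q$, whose norm is at most one. So (13) is at most $C/n$.

A move between $y\in\mathbb Y$ and $b$ consists of a deletion and an addition, and $\mathrm d_n(y,b)=1$. Thus every move from $y$ to $y'$ costs at most $C\,\mathrm d_n(y,y')/n$. Now change the observations one at a time along an optimal matching. Since $\mathrm d^p\le\mathrm d_n\le\ell\,\mathrm d^p$,
$$\mathcal W_p^p(\pi_n(\cdot|x),\pi_n(\cdot|\tilde x))\le\mathbf W(\pi_n(\cdot|x),\pi_n(\cdot|\tilde x))\le C\,n^{ps}\,W_p^p(\mathfrak e_x,\mathfrak e_{\tilde x}).$$
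This proves (a).

**Proof of (c).** Let $x\in K^n$, so that $m=n+2$ and $a_xf=Hf\le1$. By (11), $|B(Q)f|\le(m/2)\,Qf$. The identity $\int T(Q)f\,d\chi=0$ of Lemma A.2 then gives $\int Qf\,d\chi\le2/n$. Hence
$$\pi_n(Qf\ge\eta_n/16\,|\,x)\le\frac{32}{n\eta_n}\to0.$$
For each $r\ge\kappa+1$ and all large $n$, (A1) gives $\mathsf E_QS^{-r}\le(4/\eta_n)^r$ for every $Q$. Therefore $\pi_n(S\le\eta_n/8\,|\,x)\le2^{-r}$.

Since $r$ is arbitrary, $\theta=S-Qf>\eta_n/16$ with posterior probability tending to one, uniformly in $x\in K^n$. The point $b$ is at distance one from $K$, so $W_p^p(P,P_0)\ge\theta$. This proves (c).

**Proof of (b).** Let $\mathsf E^{\mathcal D}$ refer to the untilted prior $\mathcal D_a$. For a partition into $N$ cells with counts $\nu$, put $\Lambda=-\log\mathsf E^{\mathcal D}[e^{-\Phi}|\nu]$. Lemma A.3 states that
$$\mathsf E\Big[\Big(\sum_j|P(A_j)-\nu_j/n|\Big)^2\,\Big|\,\nu\Big]^{1/2}\le C\Big(\frac N{\sqrt n}+\frac\Lambda n\Big). \tag{14}$$
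Under $\mathcal D_a$ and given $\nu$, the normalized restrictions $P_j$ of $P$ to the cells have laws $\mathcal D_{a|A_j}$. They are independent of each other and of the cell masses.

Consider the partition at scale $\delta$. Under $\mathcal D_a$ and given $\nu$, the mass $\theta$ has law $\mathrm{Beta}(k+1,m)$. So for $\theta_0\le1/2$, the event $\theta\ge\theta_0$ has probability at least $(1-\theta_0)^{n+2}\ge e^{-6n\theta_0}$. Taking $\theta_0=\eta_n/2$ and using (6) and (2), we get
$$\Lambda/n\le C\eta_n\le C\delta^{-d}n^{-\alpha}\qquad\text{if }\delta\le\delta_n. \tag{15}$$

Now let $\delta>\delta_n$. A $\mathrm{Beta}(u,v)$ variable with $u+v\le2$ is at least $1/2$ with probability at least $u/8$. This follows by integrating its density over $[1/2,1]$, since $1/\mathrm B(u,v)\ge uv/(u+v)$. By (3), with probability at least $(c_0\delta^d/8)^{N_\delta}$, every $P_j$ with $A_j\subset\mathbb Y$ gives mass at least $1/2$ to $\{\mathrm d(\cdot,K)\ge c_0\delta\}$. On this event, $Qf\ge c(c_0\delta)^\beta/2$.

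Put $\gamma=\beta(\kappa-1)/2$. Then
$$\gamma(\rho+s)=\tfrac12-p\rho\ge\alpha-p\rho=d(\rho+s),$$
so $\gamma\ge d$ and $\delta_n^{-\gamma}n^{-1/2}=\eta_n$. Take $\theta_0=\delta^{-\gamma}n^{-1/2}/2$, which is at most $1/2$. On the intersection of the two independent events, (6) gives $\Phi\le C\delta^{-2\gamma}/\theta_0$. Therefore
$$\frac\Lambda n\le C\Big(\frac{\delta^{-\gamma}}{\sqrt n}+\frac{N_\delta\log(2/\delta)}n\Big)\le CN_\delta n^{-\alpha}. \tag{16}$$
Here we used $\delta^{-\gamma}n^{-1/2}=\eta_n(\delta_n/\delta)^\gamma\le\delta^{-d}n^{-\alpha}$ and $\log(2/\delta_n)\le C\sqrt n$. By (15) and (16), the left-hand side of (14) is at most $CN_\delta n^{-\alpha}$ for all $\nu$. This proves iii′).

For iii), the contribution of a cell $A$ with count $\nu_A$ is at most
$$E_A=2\,\mathsf E\big[(P(A)-\nu_A/n)^2\,\big|\,\nu_A\big]^{1/2}.$$
Averaging the bound just obtained over the other counts gives $E_A\le CN_\delta n^{-\alpha}$ for every cell. We claim that
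$$E_A\le Cn^{-1/2}\qquad\text{if }A=\{b\},\ \text{ if }A=\mathbb Y,\ \text{ or if }A\subset\mathbb Y\text{ and }\nu_A\le3n/4. \tag{17}$$
To see this, apply (14) to the partition $\{A,\mathbb X\setminus A\}$.

In the first two cases, under $\mathcal D_a$ and given the counts, $Q$ has law $\mathcal D_{H+P_0}$ and is independent of $\theta$. So $Qf$ exceeds a positive constant with a probability that does not depend on $n$. The choice $\theta_0=n^{-1/2}/2$ gives $\Lambda\le C\sqrt n$.

In the third case,
$$\mathsf E^{\mathcal D}[\theta|\nu_A]\ge\frac{1+n/4}{3(n+3)}\ge\frac1{12}.$$
Thus $\theta\ge1/24$ with probability at least $1/24$, and $\Lambda\le C$ by (6). This proves (17).

At most one cell is not covered by (17). Hence $\sum_AE_A\le CN_\delta n^{-\alpha}$ for every sample, and iii) follows. $\square$

### 3.2 Some complements to Theorem 1

The proof of Theorem 3.1 in CDFM identifies the law of $P(A_j)$ given all the counts with its law given $\nu_j$ alone. The two laws agree for the Dirichlet process, but not in general. The next corollary, proved in Appendix B.1, shows that the difference matters.

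**Corollary 1.** *Let $\mathbb X=[0,1]\cup\{b\}$ and $p=1$, and let $P_0$ be uniform on $\{0,1\}$. For every $\rho\in(0,1/4)$ there is a fully supported prior such that (1) holds with bounded $L_n$, and $M_n(\delta)+V_n(\delta)\le CN_\delta n^{-1/2}$ at $P_0$ for all $n$ and $\delta$. However, no sequence $o(n^{-\rho})$ is a PCR at $P_0$.*

With $M_n$ and $V_n$ as defined there, Theorem 3.1 of CDFM would give the PCR $n^{-1/4}$ in this example. This is why Lemma 1 uses iii′). The priors of Theorem 1 satisfy both assumptions, so the lower bound applies to either formulation.

Let $\bar P_n(\cdot|x)$ be the predictive distribution. Proposition 3.1 of CDFM states that (1), with $p=1$ and $L_n=\bar L$ for all $n$, is equivalent to
$$W_1(\bar P_n(\cdot|x),\bar P_n(\cdot|y))\le\bar L\,W_1(\mathfrak e_x,\mathfrak e_y)\qquad\text{for all }n\text{ and all }x,y\in\mathbb X^n. \tag{18}$$
In the induction of their Appendix B.3, the Lipschitz constant of the auxiliary function should be $\bar L\frac m{m+1}\frac1{n+1}+\frac1{m+1}$, in their notation. The first factor $\bar L$ is omitted there, which is harmless when $\bar L\le1$. The next proposition, proved in Appendix B.2, shows that this range cannot be extended, even if the posterior is allowed a larger constant.

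**Proposition 1.** *Let $\mathbb X=[0,1]\cup\{b\}$. For every $\bar L>1$ there is a prior that satisfies (18) and whose density with respect to $\mathcal D_{\delta_b+H}$ is continuous and bounded away from zero and infinity. For this prior and every $n\ge1$, no version of the posterior satisfies (1) with $p=1$ and a finite $L_n$.*

## 4 Examples

### 4.1 A tilted Dirichlet process prior on the cube

Take $p=1$, $s=0$ and $\alpha=1/2$. These are the values that CDFM verify for the Dirichlet process, and they lead to the bound $n^{-1/(2d+2)}$. Let $P_0$ be uniform on the face $\{y_1=0\}$ of $[0,1]^d$. In (4) we then have $\kappa=2d+1$ and $f(y)=cy_1$.

By Theorem 1, this prior has a bounded Lipschitz constant and satisfies iii) and iii′) with the same exponent as the Dirichlet process. Its exact PCR is $n^{-1/(2d+2)}$. Any proof of a faster rate for the Dirichlet process must therefore use some further property.

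### 4.2 The normalized extended Gamma process prior

For this prior (James et al., 2009), CDFM prove (18) with a constant that exceeds one when the rate function is not constant. They then invoke their Proposition 3.1. By Proposition 1, that step is not available, but Lemma A.2 recovers the conclusion for large $n$.

Let $\mathbb X$ be compact. Suppose that the parameter measure has mass $q$, and that the rate function $g$ is Lipschitz and strictly positive. The prior has density proportional to $(Pg)^{-q}$ with respect to the Dirichlet process. In Lemma A.2 we thus have $B(P)=qP-q\,gP/Pg$, where $gP$ is the measure with density $g$ with respect to $P$. This map has a Lipschitz constant $\ell_0$ that does not depend on the sample. Moving the observations one at a time gives (1) for $p=1$, with $L_n=n/(n+q-\ell_0)$, whenever $n+q>\ell_0$.

## 5 Discussion

Theorem 1 and Lemma 1 identify $n^{-(\alpha-ds)/(d+p)}$ as the exact worst-case PCR under i), ii) and iii′). Adding iii), full support, or equivalence to a Dirichlet process does not change this rate. The condition $\alpha>ds$ is also needed for a polynomial rate. Indeed, at $s=\alpha/d$ the priors of Theorem 1 for all smaller $s$ are admissible, and their exponents approach zero.

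The construction uses an isolated point, an ultrametric when $p>1$, and a true distribution with porous support. It verifies the assumptions for the standard partitions. We do not know whether a better rate holds for fully supported priors on a connected space, or when the assumptions are imposed on all partitions. Nor do we know whether iii) alone, assumed uniformly in the true distribution, implies the upper bound.

The posterior in Proposition 1 fails to be Lipschitz by a factor of at least $\sqrt{\log(1/t)}$ along a sequence of distances $t\to0$. It would be interesting to find the best modulus of continuity implied by (18) when $\bar L>1$.

## Appendix A. Auxiliary lemmas of Section 3

The proof of (A4) and (A5) below uses Hoeffding's covariance kernel, as in Menz and Otto (2013). Inequality (A4) is a case of the inequality of Brascamp and Lieb (1976).

**Lemma A.1.** *Let $\lambda_Q$ be as in (7), with $k\ge0$ and $m\ge2$. For $r\ge\kappa+1$ and $q\ge0$, with constants that do not depend on $k$, $m$, $Q$ or $c$,*
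$$(\mathsf E_QS^{-r})^{1/r}\le\max\{2m^{1/(\kappa+1)},C_r\}, \tag{A1}$$
$$\mathsf E_Q[S^{-\kappa-q}/\theta]\le C_q\,m^{1+q/(\kappa+1)}, \tag{A2}$$
$$(k+1+m)\,\mathsf E_Q\theta=k+1+\mathsf E_Q[(1-\theta)I_\kappa]. \tag{A3}$$
*If $u\in C^1(0,1)$ is square integrable under $\lambda_Q$ and $w$ is 1-Lipschitz, then*
$$\mathrm{Var}_Q(u)\le\mathsf E_Q[\theta^2(u')^2/I_\kappa], \tag{A4}$$
$$|\mathrm{Cov}_Q(u,w)|\le\frac{\mathsf E_Q[\theta(1-\theta)|u'|]}{k+1+m}. \tag{A5}$$

*Proof.* Write $\lambda=\lambda_Q$. By (6), all negative moments of $S$ are finite. The derivative of $(1-\theta)S^{-q}\lambda$ is
$$S^{-q}\lambda\,\Big[\frac{(1-\theta)(k+I_\kappa)}\theta-m-\frac{q(1-\theta)}S\Big].$$
Its integral over $(\varepsilon,1)$ is nonpositive. Letting $\varepsilon\to0$ and using (5),
$$\Gamma(\kappa)\mathsf E_Q[S^{-\kappa-q}/\theta]\le m\,\mathsf E_QS^{-q}+q\,\mathsf E_QS^{-q-1}+e\Gamma(\kappa)\mathsf E_QS^{-q-\kappa}. \tag{A6}$$
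Let $r=q+\kappa+1$ and $z=(\mathsf E_QS^{-r})^{1/r}$. Since $\theta\le S$, Hölder's inequality turns (A6) into
$$\Gamma(\kappa)z^{\kappa+1}\le m+qz+e\Gamma(\kappa)z^\kappa.$$
One of the three terms on the right is at least a third of the left-hand side. Since $\kappa>1$ and $\Gamma(\kappa)\ge3/4$, this gives (A1). Substituting (A1) in (A6) gives (A2).

The density $\lambda$ vanishes at both endpoints, because $m\ge2$ and $\Phi\to\infty$ as $\theta\to0$. Define
$$h_1=-\frac{\lambda'}\lambda=\frac{m-1}{1-\theta}-\frac{k+I_\kappa}\theta,$$
$$h_2=-\frac{(\theta(1-\theta)\lambda)'}\lambda=(k+1+m)\theta-(k+1)-(1-\theta)I_\kappa.$$
Both functions have mean zero, which gives (A3). Since $I_\kappa$ decreases in $\theta$, we have $h_1'\ge I_\kappa/\theta^2$ and $h_2'\ge k+1+m$.

Hoeffding's formula is $\mathrm{Cov}_Q(u,w)=\iint\mathcal K(t,t')u'(t)w'(t')\,dt\,dt'$, with the symmetric kernel $\mathcal K(t,t')=\mathrm{Cov}_Q(1_{\theta>t},1_{\theta>t'})\ge0$. Moreover, $\int\mathcal K(t,t')h_i'(t')\,dt'=\mathrm{Cov}_Q(1_{\theta>t},h_i)$. This equals $\lambda(t)$ for $i=1$ and $t(1-t)\lambda(t)$ for $i=2$.

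The case $i=2$ gives (A5). For (A4), use the case $i=1$ and
$$2|u'(t)u'(t')|\le u'(t)^2\frac{h_1'(t')}{h_1'(t)}+u'(t')^2\frac{h_1'(t)}{h_1'(t')}.\qquad\square$$

The next lemma holds on any compact metric space $(\mathbb Y,\mathrm d)$, with $\|\cdot\|$ and $\mathbf W$ defined from $\mathrm d$ as in Section 3.1. Let $a$ be a measure of mass $m\in(0,\infty)$. Let $F$ be a function on $\mathcal P(\mathbb Y)$ whose derivative along segments is $\zeta F'_Q$, with $F'_Q(y)$ jointly continuous. Put
$$\chi\propto e^{-F}\mathcal D_a,\qquad B(Q)=-(F'_Q-QF'_Q)Q,\qquad T(Q)=a-mQ+B(Q).$$
Let tildes refer to a second pair $(\tilde a,\tilde F)$ of this kind.

**Lemma A.2.** *For every continuous $\psi$, we have $\int T(Q)\psi\,\chi(dQ)=0$. If $B$ is $\ell_0$-Lipschitz for $\|\cdot\|$ and $\ell_0<m$, then*
$$\mathbf W(\chi,\tilde\chi)\le\frac{\sup_Q\|T(Q)-\tilde T(Q)\|}{m-\ell_0}.$$

*Proof.* Let $z=(z_1,\dots,z_M)$ have the law of a Pólya sequence with parameter $a$, reweighted by $e^{-F(\mathfrak e_z)}$. This law is exchangeable. The empirical measure of a Pólya sequence converges almost surely to a Dirichlet process (Blackwell and MacQueen, 1973), and $F$ is continuous. So the law of $\mathfrak e_z$ converges weakly to $\chi$ as $M\to\infty$.

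Let $Q_i$ be the empirical measure of the coordinates other than $z_i$. The conditional law of $z_i$ given these coordinates is $R(Q_i)$, where
$$R(Q)(dy)\propto\exp\{-F(Q+(\delta_y-Q)/M)\}\,(a+(M-1)Q)(dy).$$
By the uniform continuity of $F'$,
$$R(Q)=Q+T(Q)/M+o(1/M) \tag{A7}$$
in total variation, uniformly in $Q$. Exchangeability gives $\mathsf E[R(Q_1)\psi]=\mathsf E\psi(z_1)=\mathsf E[Q_1\psi]$. Together with (A7), this proves the first assertion.

Now couple $z$ and $\tilde z$ so as to minimize $\sum_i\Delta_i$, where $\Delta_i=\mathsf E\,\mathrm d(z_i,\tilde z_i)$. Resampling $(z_i,\tilde z_i)$ from an optimal coupling of $R(Q_i)$ and $\tilde R(\tilde Q_i)$ preserves both marginal laws. By minimality,
$$\Delta_i\le\mathsf E\|R(Q_i)-\tilde R(\tilde Q_i)\|.$$
Let $\Delta$ be the supremum in the statement. For $M\ge m$, (A7) gives
$$\Delta_i\le\Big(1-\frac{m-\ell_0}M\Big)\frac1{M-1}\sum_{j\ne i}\Delta_j+\frac{\Delta+o(1)}M.$$
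Averaging over $i$ yields
$$\mathsf E\|\mathfrak e_z-\mathfrak e_{\tilde z}\|\le\frac1M\sum_i\Delta_i\le\frac{\Delta+o(1)}{m-\ell_0}.$$
Let $M\to\infty$. $\square$

**Lemma A.3.** *For the prior (4), inequality (14) holds for every Borel partition of $\mathbb X$ into $N$ cells of positive $a$-measure and every vector of counts.*

*Proof.* Under $\mathcal D_a$ and given $\nu$, write $P=\sum_jZ_jP_j/\sum_jZ_j$. Here the $Z_j$ are independent Gamma variables with shapes $g_j=a(A_j)+\nu_j$ and unit rate, independent of the $P_j$. The conditional law under $\pi$ is obtained by multiplying by $e^{\Lambda-\Phi(P)}$.

Fix signs $u_j=\pm1$, and let $\tau=1/(11\kappa\sqrt n)$. Let $P'$ be obtained by replacing each $Z_j$ with $Z_j/(1-\tau u_j)$. Then $\theta'\le\omega\theta$ and $Q'\le\omega Q$, where $\omega=1+4\tau$. By (5) and $e^{-\omega v}\ge e^{-v}(1-4\tau v)$,
$$I_\kappa(\omega w,Q')\ge I_\kappa(w,Q)-4\tau(w+Qf)I_{\kappa+1}(w,Q)\ge(1-n^{-1/2})I_\kappa(w,Q).$$
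Integrating against $dw/w$ over $(\theta,\infty)$ gives $\Phi(P')\ge(1-n^{-1/2})\Phi(P)$. By Jensen's inequality,
$$\mathsf E^{\mathcal D}[e^{-\Phi(P')}|\nu]\le e^{-\Lambda+\Lambda/\sqrt n}.$$

Rescaling the Gamma variables, and using $-\log(1-v)\le v+v^2$ for $|v|\le1/2$, we obtain
$$\mathsf E\big[e^{\tau\sum_ju_j(Z_j-g_j)}\,\big|\,\nu\big]=e^\Lambda\,\mathsf E^{\mathcal D}[e^{-\Phi(P')}|\nu]\prod_j\frac{e^{-\tau u_jg_j}}{(1-\tau u_j)^{g_j}}\le e^{1+\Lambda/\sqrt n}.$$
Put $\Sigma=\sum_j|Z_j-g_j|$. Summing over the signs gives $\mathsf E[e^{\tau\Sigma}|\nu]\le2^Ne^{1+\Lambda/\sqrt n}$. Markov's inequality then gives
$$\mathsf E[\Sigma^2|\nu]^{1/2}\le C(N\sqrt n+\Lambda).$$
Finally, $\sum_j|P(A_j)-\nu_j/n|\le\frac2n\sum_j|Z_j-\nu_j|\le\frac2n(\Sigma+3)$. $\square$

## Appendix B. Proofs of Section 3.2

### B.1 Proof of Corollary 1

Apply Theorem 1 with $d=p=1$, $s=0$ and $\alpha=2\rho$. Only the bound on $M_n+V_n$ remains to be proved.

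If $\delta\ge1/2$, the cells are $\mathbb Y$ and $\{b\}$, and (17) applies. If $\delta<1/2$, the points $0$ and $1$ lie in different cells, so every cell has $P_0$-mass at most $1/2$. By Hoeffding's inequality, its count exceeds $3n/4$ with probability at most $e^{-n/8}$. Since $E_A\le2$, (17) gives $\mathsf E_0E_A\le Cn^{-1/2}$ for every cell. $\square$

### B.2 Proof of Proposition 1

Let $a=\delta_b+H$ and $\varepsilon\in(0,1]$. For $\theta\in(0,1)$ and $y\in[0,1]$, define the lacunary series
$$\Psi(\theta,y)=\varepsilon\,\theta(1-\theta)\sum_{l\ge1}2^l\cos\Big(2^l\log\frac\theta{1-\theta}\Big)\min\{y,4^{-l}\},$$
and set $\Psi=0$ for $\theta\in\{0,1\}$. Then $\Psi$ is continuous and $|\Psi|\le\varepsilon/4$. Let the prior be proportional to $g\,\mathcal D_a$, where
$$g(P)=1+\int_{[0,1]}\Psi(P(\{b\}),y)\,P(dy).$$
In this proof, $a_x=a+\sum_i\delta_{x_i}$ on all of $\mathbb X$. Put
$$u=a_x(\{b\}),\qquad v=a_x([0,1]),\qquad w=u+v=n+2,\qquad u_*=\min\{u,v\}.$$

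**Estimates for Beta integrals.** For $\omega\ge1$, the mean of $\theta^{1+i\omega}(1-\theta)^{1-i\omega}$ under $\mathrm{Beta}(u,v)$ is
$$\phi_\omega(u,v)=\frac{uv}{w(w+1)}\,\frac{\Gamma(u+1+i\omega)}{\Gamma(u+1)}\,\frac{\Gamma(v+1-i\omega)}{\Gamma(v+1)}.$$
Recall that $|\Gamma(z)/\Gamma(z+i\omega)|^2=\prod_{l\ge0}(1+\omega^2/(z+l)^2)$ for $z>0$. Each residue class of $l$ modulo four contributes a factor of at least $1+\omega^2/(4z+12)$. Hence
$$|\phi_\omega|\le C\,\frac{u_*}w\,(1+\omega^2/u_*)^{-2}.$$
Moreover,
$$\frac{\phi_\omega(u+1,v)}{\phi_\omega(u,v)}=\Big(1+\frac{1+i\omega}u\Big)\frac w{w+2},$$
and there is a similar formula in $v$. Let $\Delta^j$ denote any forward difference of order $j\le2$ in $(u,v)$. These formulas give $|\Delta^j\phi_\omega|\le C(\omega/u_*)^j|\phi_\omega|$, and therefore
$$\sup_{\omega\ge1}|\Delta^j\phi_\omega|\le Cw^{-j/2}\quad(j\le2),\qquad\sum_{l\ge1}2^l|\Delta^j\phi_{2^l}|\le Cw^{(1-j)/2}\quad(j\le1).$$

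Define $h_{u,v}(b)=0$ and, for $y\in[0,1]$,
$$h_{u,v}(y)=\frac\varepsilon w\sum_{l\ge1}2^l\,\mathrm{Re}\,\phi_{2^l}(u,v+1)\min\{y,4^{-l}\}.$$
With Lipschitz constants taken on $[0,1]$, the preceding estimates give
$$\|\Delta^jh\|_\infty\le C\varepsilon w^{-1-j/2}\quad(j\le2),\qquad\mathrm{Lip}(\Delta^jh)\le C\varepsilon w^{-(1+j)/2}\quad(j\le1). \tag{B1}$$

**The predictive distribution is Lipschitz.** Let $Z(x)=\int g\,d\mathcal D_{a_x}\in[3/4,5/4]$. Conditioning on $\theta$ gives $Z(x)=1+a_xh_{u,v}$.

Put $\nabla_zZ(x)=Z(x,z)-Z(x)$. Adding the observation $z$ increases $u$ or $v$ by one and adds $\delta_z$ to $a_x$. So $\nabla_zZ$ is the $a_x$-integral of a first difference of $h$, plus one value of $h$. Likewise, $\nabla_{z'}\nabla_zZ$ is the $a_x$-integral of a second difference, plus two values of first differences. By (B1),
$$|\nabla_zZ|\le C\varepsilon w^{-1/2},\qquad|\nabla_{z'}\nabla_zZ|\le C\varepsilon w^{-1}.$$
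For $y,y'\in[0,1]$, we have $Z(x,y)-Z(x,y')=h_{u,v+1}(y)-h_{u,v+1}(y')$. Combining these facts with (B1), for all $y,y',z\in\mathbb X$,
$$|Z(x,y)-Z(x,y')|\le\frac{C\varepsilon\,\mathrm d(y,y')}{\sqrt w},\qquad|\nabla_zZ(x,y)-\nabla_zZ(x,y')|\le\frac{C\varepsilon\,\mathrm d(y,y')}w. \tag{B2}$$

The predictive distribution is
$$\bar P_n(dz|x)=w^{-1}(1+R_x(z))\,a_x(dz),\qquad R_x(z)=\nabla_zZ(x)/Z(x).$$
Both $\|R_x\|_\infty$ and the Lipschitz constant of $R_x$ on $\mathbb X$ are at most $C\varepsilon$. Let $x'$ be obtained from $x$ by moving one observation from $y$ to $y'$. By (B2), $\|R_x-R_{x'}\|_\infty\le C\varepsilon\,\mathrm d(y,y')/w$.

Let $\psi$ be 1-Lipschitz with $\psi(b)=0$, so that $|\psi|\le1$. Then
$$w\,\big|\bar P_n(\cdot|x)\psi-\bar P_n(\cdot|x')\psi\big|\le\mathrm{Lip}\big(\psi(1+R_x)\big)\,\mathrm d(y,y')+a_{x'}|R_x-R_{x'}|\le(1+C\varepsilon)\,\mathrm d(y,y').$$
Summing along an optimal matching gives (18) with constant $1+C\varepsilon$. This is at most $\bar L$ when $\varepsilon$ is small.

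**The posterior is not Lipschitz.** The version $\pi_n(\cdot|x)=g\,\mathcal D_{a_x}/Z(x)$ is continuous in $x$, and $\mu_n$ has full support. Any version satisfying (1) must therefore coincide with it.

Fix $n$ and $\varepsilon$, on which the constants may now depend, and let $x_y=(y,0,\dots,0)$. The posterior density of $\theta$ given $x_y$ is $q_y/Z(x_y)$, where
$$q_y(\theta)-q_0(\theta)=(1-\theta)^{n+1}\Psi(\theta,y).$$
Put $z=\log(\theta/(1-\theta))$ and $\varphi(z)=\theta^2(1-\theta)^{n+3}$. Two integrations by parts give, uniformly in $z$,
$$\int_{-\infty}^z\varphi(t)\,2^l\cos(2^lt)\,dt=\varphi(z)\sin(2^lz)+O(2^{-l}).$$
Take $y=4^{-J}$. By (B2), $Z(x_y)-Z(x_0)=O(y)$. So the posterior distribution functions of $\theta$ given $x_y$ and given $x_0$ differ by
$$\frac{\varepsilon y}{Z(x_y)}\,\varphi(z)\sum_{l=1}^J\sin(2^lz)+O(y),$$
uniformly in $z$ and $J$.

The $L^1$ and $L^2$ norms of lacunary trigonometric sums are equivalent (Zygmund, 1959, Chapter V). Hence the last sum has norm at least $\sqrt J/C$ in $L^1[0,2\pi]$. On this interval, $\varphi$ and $d\theta/dz$ are bounded away from zero. Since $P\mapsto P(\{b\})$ is 1-Lipschitz for $W_1$,
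$$\mathcal W_1(\pi_n(\cdot|x_y),\pi_n(\cdot|x_0))\ge y\,(\sqrt J/C-C).$$
On the other hand, $W_1(\mathfrak e_{x_y},\mathfrak e_{x_0})=y/n$. Letting $J\to\infty$ excludes (1). $\square$
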